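# Running Out of Latents: An Infinite-Order Phase Transition in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

As the decoder variance $\tau$ of a Gaussian variational autoencoder (VAE) decreases, its latent coordinates leave posterior collapse one by one. For Gaussian data this happens at the covariance eigenvalues $\lambda_1>\lambda_2>\cdots$. We ask what a VAE with $n$ latents does at $\lambda_{n+1}$, where another principal component becomes worth encoding but no latent is left. Allowing arbitrary nonlinear encoder and decoder maps, we prove that probabilistic PCA stops being globally optimal exactly at this point, through a transition of infinite order. With $\varepsilon=\lambda_{n+1}/\tau-1$, the best possible gain in the evidence lower bound is

$$\left[\frac{(2+o(1))\,\varepsilon^3}{27\pi\ln^3(1/\varepsilon)}\right]^{1/(2\varepsilon)}\qquad(\varepsilon\downarrow0).$$

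The constants depend on neither the dimensions nor the spectrum. Stability analysis cannot detect this transition: the full nonlinear Hessian stays negative definite down to a strictly smaller variance, which we determine exactly. The gain comes from giving rare outliers a private region of latent space.

**Keywords:** Variational autoencoders; Probabilistic PCA; Phase transition; Essential singularity

## 1. Introduction

A VAE fits an encoder and a decoder by maximizing the evidence lower bound (ELBO) [1]. Li, Zhang, Zhang and Chen [2] interpret its posterior collapse as a phase transition. They find that the collapsed solution is stable when the decoder variance exceeds the top covariance eigenvalue. They also observe that the latents appear to activate successively below that value.

Two features of their work suggest a further question. Their synthetic experiment has eight Gaussian data dimensions and four latents, so the sequence of activations runs out of latents before it runs out of eigenvalues. Their Hessian also shows that each latent has two channels, its posterior mean and its posterior width, which become unstable together. The linear solution, probabilistic PCA, sends information only through the first. *Is there a transition at the next eigenvalue, when every latent is already in use?*

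For a linear VAE there is none. Counting dimensions does not settle the nonlinear case, since one real latent with an unrestricted posterior can carry any number of Gaussian coordinates. The answer depends on the Gaussian form of the posterior.

Our contributions, for Gaussian data, are the following.

1. We show that PCA is globally optimal among nonlinear Gaussian VAEs down to $\lambda_{n+1}$ and no further.
2. We determine the essential singularity of the optimal ELBO at that point, including its constant, by matching upper and lower bounds.
3. We find the exact local stability threshold of PCA and show that it is strictly below $\lambda_{n+1}$.
4. We show that the KL divergence, the indicator used in [2], misses the transition to every order in $\varepsilon$.

Section 2 discusses earlier work, and Section 3 rewrites the ELBO around PCA. Section 4 states and explains the results. Sections 5 and 6 discuss their scope. The Appendices contain the proofs.

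## 2. Related works

**Linear models:** Optimal linear VAEs recover probabilistic PCA [3, 4], and their collapse thresholds are known in detail [5, 6]. When there are enough latents, optimality among all encoders for Gaussian data is the classical reverse water-filling theorem [7]. We study the point at which that argument stops applying.

**Stability of nonlinear VAEs:** Li [8] extends [2] to partially collapsed states by splitting the Hessian into an active and a collapsed sector and finding the spectrum of the latter. In our problem the collapsed sector is empty. We determine the stability of the active sector at PCA and then treat the global problem.

Shekhovtsov, Schlesinger and Flach [9] show that a Gaussian VAE with a tight ELBO must be linear. They also prove an approximate version of their characterization on finite spaces. The last step of Lemma 4 below is their rigidity argument. The bending instability of Theorem 2 has an analogue in self-organizing maps [10].

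**Rare events:** Marco and Neuhoff [11] showed that a scalar quantizer which flags only extreme values attains the slope of the Gaussian rate–distortion function at zero rate. Our construction borrows this idea. Here the flag must share a latent space that is already occupied, and the resulting interference changes the singularity. The upper bound uses a deviation inequality of Gozlan, Madiman, Roberto and Samson [12], obtained independently by van Handel.

To our knowledge, neither the transition at $\lambda_{n+1}$ nor its asymptotic form has been identified before.

## 3. The evidence lower bound around PCA

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$, let $1\le n<N$, and suppose that

$$\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad \lambda_1>\dots>\lambda_n>\lambda_{n+1}\ge\dots\ge\lambda_N>0 .$$

We write $\langle\cdot\rangle$ for the data average and $\gamma$ for the standard Gaussian measure, or its density, in any dimension.

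A *model* consists of a measurable decoder $f:\mathbb R^n\to\mathbb R^N$ and a Gaussian encoder $q(\cdot|x)$. The mean and the positive diagonal covariance of $q$ are arbitrary measurable functions of $x$. This is the deep Gaussian VAE of [2], with $\tau=\sigma'^2$. Its ELBO is

$$\mathcal L=-\frac N2\ln(2\pi\tau)-\frac{\mathcal D}{2\tau}-\mathcal R,\qquad \mathcal D=\big\langle \mathbb E_q|x-f(z)|^2\big\rangle,\quad \mathcal R=\big\langle D_{\rm KL}(q\|\gamma)\big\rangle .$$

Throughout, $0<\tau<\lambda_n$. Whiten the data as $v=\Sigma^{-1/2}x=(u,y)\in\mathbb R^n\times\mathbb R^{N-n}$, and set

$$s_j=\tau/\lambda_j,\quad S=\operatorname{diag}(s_1,\dots,s_n),\quad \rho=(I-S)^{1/2},\quad \kappa_i=\lambda_{n+i}/\tau,\quad \varepsilon=\kappa_1-1 .$$

The *PCA solution* is $q_0=\mathcal N(\rho u,S)$ and $f_0(z)=\Sigma^{1/2}(\rho z,0)$. It has

$$\mathcal D_0=n\tau+\sum_{i>n}\lambda_i,\qquad \mathcal R_0=\frac12\sum_{j\le n}\ln\frac{\lambda_j}{\tau},$$

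so its ELBO $\mathcal L_0$ is analytic in $\tau$. Define the gain of a model and the optimal gain by

$$G=\mathcal L-\mathcal L_0,\qquad \Gamma(\tau)=\sup_{q,f}G .$$

Let $P$ and $P_0$ be the joint laws of $(v,z)$ under $q$ and $q_0$, and write $\mathbb E_0$ for expectation under $P_0$. Put

$$w=S^{-1/2}(z-\rho u),\qquad r=\frac{x-f_0(z)}{\sqrt\tau},\qquad g=\frac{f-f_0}{\sqrt\tau},\qquad \ell=r\cdot g-\tfrac12|g|^2 .$$

One prime denotes the first $n$ components of a vector, and two primes denote the rest. Thus $r'=S^{1/2}u-\rho w$ and $r''_i=\sqrt{\kappa_i}\,y_i$. Under $P_0$, both $(u,w,y)$ and $(r',z,y)$ are standard Gaussian. In particular $\mathbb E_0\ell=-\frac12\|g\|^2$, where unmarked norms are $L^2$ norms.

Since $q_0$ is the exact posterior for $f_0$, we have $G=\langle\Phi\rangle$, where

$$\Phi(v)=\mathbb E_q\,\ell-k(v),\qquad k(v)=D_{\rm KL}\big(q(\cdot|v)\,\|\,q_0(\cdot|v)\big). \tag{1}$$

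Equivalently,

$$\Phi(v)=\frac{|u|^2+\sum_i\kappa_iy_i^2-\ln\det S}{2}-D_{\rm KL}(q\|\gamma)-\frac{\mathbb E_q|x-f|^2}{2\tau}. \tag{2}$$

The Gaussian KL formula gives $k\le C(1+|v|^2+D_{\rm KL}(q\|\gamma))$, so

$$\Phi(v)\le C(1+|v|^2)-c\,k(v). \tag{3}$$

Here and below, $c$ and $C$ are positive constants that are locally uniform in $\tau$ and independent of the model.

Finally, write $\Sigma^{-1/2}f=(a,b)$. Let $Q$ be the law under which $z\sim\gamma$ and $v|z\sim\mathcal N(a(z),S)\otimes\mathcal N(b(z),I)$. When the ELBO is finite, expanding the Gaussian densities gives

$$G=-D_{\rm KL}(P\|Q)+\frac12\sum_i(\kappa_i-1)\big[1-\mathbb E_P(y_i-b_i)^2\big]. \tag{4}$$

For a given encoder, the best decoder is $f=\mathbb E_P[x|z]$. With this choice each bracket in (4) lies in $[0,1]$. Hence $\Gamma$ is finite, and $\Gamma=0$ when $\varepsilon\le0$. This is the classical half of the criterion below.

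## 4. Departure from PCA as phase transition

### Criterion

**Theorem 1.** *We have $\Gamma(\tau)>0$ if and only if $\tau<\lambda_{n+1}$. For a fixed spectrum, as $\varepsilon\downarrow0$,*

$$\Gamma=\left[\frac{(2+o(1))\,\varepsilon^3}{27\pi\ln^3(1/\varepsilon)}\right]^{1/(2\varepsilon)}. \tag{5}$$

The lower bound is proved in Appendix B and the upper bound in Appendix C.

The optimal ELBO is therefore not analytic at $\lambda_{n+1}$, although it agrees there with the analytic function $\mathcal L_0$ to every order. This is what we mean by a transition of infinite order. For comparison, a linear model with one more latent would gain $\frac12[\varepsilon-\ln(1+\varepsilon)]\sim\varepsilon^2/4$.

### Local stability

For a multi-index $\alpha\in\mathbb N_0^n$, define

$$\pi_\alpha(\tau)=\prod_{i=1}^n(1-s_i)^{\alpha_i}\sum_{j=1}^n\left[\alpha_j\frac{s_j}{1-s_j}+\binom{\alpha_j}{2}\Big(\frac{s_j}{1-s_j}\Big)^2\right].$$

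Among independent variables $\mathrm{Bin}(\alpha_j,s_j)$, this is the probability that exactly one is nonzero and that it equals $1$ or $2$. These two values correspond to the posterior mean and the posterior width.

**Theorem 2.** *The Hessian of the ELBO at PCA, over all square-integrable encoder and decoder perturbations, is negative definite if and only if*

$$\tau>\lambda_{n+1}\max_\alpha\pi_\alpha(\tau). \tag{6}$$

*Equality holds at a unique $\tau_H$, and $0<\tau_H<\lambda_{n+1}$. The Hessian has a spectral gap for $\tau>\tau_H$ and a positive direction for $\tau<\tau_H$. Moreover,*

$$\tau_H=\lambda_{n+1}-\frac{(\lambda_n-\lambda_{n+1})^2}{\lambda_{n+1}} \tag{7}$$

*whenever $s_1^3\ge(1-s_n)^2$ at the value of $\tau$ given by (7).*

The proof is in Appendix A. In case (7), the unstable mode bends the decoder into a parabola in $z_n$ and writes the discarded coordinate $y_1$ into the posterior width of $z_n$. One latent then carries two principal components.

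Throughout the interval $\tau_H<\tau<\lambda_{n+1}$, PCA is stable to second order but is not globally optimal.

### Behavior of the KL divergence

We measure the distance of an encoder from PCA by

$$\omega=\langle\min(k,1)\rangle .$$

Signed permutations of the latents preserve the ELBO. We always label the latents so that $\omega$ is smallest.

**Corollary 3.** *As $\varepsilon\downarrow0$, uniformly over models with $G\ge0$, we have $\omega\le\Gamma^{1-o(1)}$. For every fixed $j$, we also have*

$$\mathcal R=\mathcal R_0+O(\varepsilon^j),\qquad \mathcal D=\mathcal D_0+O(\varepsilon^j).$$

Thus the KL curve, which has a kink at each of $\lambda_1,\dots,\lambda_n$, has none at $\lambda_{n+1}$.

### Mechanism

The following informal balance explains (5). Reserve a small window of latent space for outliers with $y_1\gtrsim\sqrt{2L}$. Reconstructing such an outlier saves about $(1+\varepsilon)L$ nats. This pays for a posterior confined to a window of prior mass $e^{-(1+\varepsilon)L}$.

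The outliers have probability about $e^{-L}/\sqrt{4\pi L}$, and their overshoot leaves a mean profit of one nat each. Ordinary data also fall into the window by accident, at a cost of about $L$ nats each time. The window is profitable when

$$\frac{e^{-L}}{\sqrt{4\pi L}}>L\,e^{-(1+\varepsilon)L},\qquad\text{that is,}\qquad e^{\varepsilon L}>\sqrt{4\pi}\,L^{3/2}.$$

For fixed $\chi>0$ and small $\varepsilon$, let $L_\chi$ be the larger root of $e^{\varepsilon L}=\chi\sqrt{4\pi}L^{3/2}$. Then

$$L_\chi\sim\frac{3}{2\varepsilon}\ln\frac1\varepsilon,\qquad e^{-2\varepsilon L_\chi}\sim\frac{2\varepsilon^3}{27\pi\chi^2\ln^3(1/\varepsilon)},\qquad L_\chi^{\,\varepsilon}\to1. \tag{8}$$

The Appendices prove that, for any $\chi_-<1<\chi_+$ and all small $\varepsilon$,

$$L_{\chi_+}^{-1}e^{-L_{\chi_+}}\le\Gamma\le CL_{\chi_-}^2e^{-L_{\chi_-}}. \tag{9}$$

Raising (9) to the power $2\varepsilon$, using (8), and letting $\chi_\pm\to1$ gives (5).

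### The synthetic spectrum and the β-VAE

The synthetic distribution in [2] has $N=8$, $n=4$ and $\lambda_i=e^{-0.1(i-1)}$. PCA loses global optimality at $\lambda_5\approx0.6703$. Formula (7) applies, since $s_1^3\approx0.29$ and $(1-s_4)^2\approx0.011$. It gives $\tau_H\approx0.6629$.

As noted in [2], weighting the KL term by $\beta$ replaces $\tau$ by $\beta\tau$. All our statements carry over, and the optimal gain becomes $\beta\,\Gamma(\beta\tau)$.

## 5. Applicability

### Arbitrary architectures

The upper bound covers every network that produces a diagonal Gaussian posterior and a decoder mean. Just below $\lambda_{n+1}$, no increase in depth or width can improve on PCA by any fixed power of $\varepsilon$. Adding one latent improves on it by order $\varepsilon^2$.

### Training and finite samples

Our results concern the population ELBO. With its $o(1)$ term omitted, (5) is below $10^{-480}$ at $\varepsilon=0.01$, so we do not expect training to find the outlier solution near the transition. The threshold $\tau_H$ is the more plausible one to observe. We prove nothing about training dynamics.

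## 6. Conclusions

For Gaussian data, a VAE with $n$ latents has a further transition after its $n$ latent activations. It occurs at the next eigenvalue, has no soft mode, and obeys the universal law (5). Stability analysis, which correctly locates the first $n$ transitions, gives a strictly smaller threshold for this one.

The upper bound uses the spectral gap of Theorem 2. Repeated retained eigenvalues or full posterior covariances introduce zero modes and are not covered here. It also remains to determine the global optimizers near $\tau_H$.

## Appendix A. Derivation of criterion (6)

### The second variation

In the variable $w$, write the encoder as $\prod_j\mathcal N(m_j,(1+d_j)^2)$, where $m$ and $d$ depend on $v$ and $d_j>-1$. Set

$$\xi=\sum_j\big[m_jw_j+d_j(w_j^2-1)\big].$$

For small $k$, Taylor expansion in $(m,d)$ gives

$$\begin{gathered}\mathbb E_{q_0}\xi^2=2k+O(k^{3/2}),\qquad \|q/q_0-1-\xi\|_{L^2(q_0)}\le Ck,\\ |\xi|+|\ln(q/q_0)|\le C\sqrt k\,(1+|w|^2).\end{gathered} \tag{A1}$$

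Let $\mathcal T\subset L^2(P_0)$ be the closed space of functions of the form $\xi$, with arbitrary square-integrable coefficients. Let $\Pi$ be the orthogonal projection onto $\mathcal T$. By (1), the quadratic part of $G$ is

$$(T\xi,g)-\tfrac12\|\xi\|^2-\tfrac12\|g\|^2,\qquad T\xi=\mathbb E_0[\xi r\,|\,z],\quad T^*g=\Pi(r\cdot g).$$

It has a negative spectral gap if $\|T\|<1$ and a positive direction if $\|T\|>1$.

A Gaussian integral shows that $M=q_0(z|v)/\gamma(z)$ belongs to $L^t(\gamma\otimes\gamma)$ for $1\le t<1+1/\max_j\rho_j$. This range extends beyond $2$, which has two consequences.

First, as an operator on $(m,d)$, $T$ has kernel $M$ times a polynomial. It is therefore Hilbert–Schmidt and continuous in $\tau$, and its norm is attained. In particular, the Hessian has a zero mode if $\|T\|=1$.

Second, by Hölder's inequality there are $\theta\in(0,1)$ and $p=2/(1+\theta)$ such that, for every $j$,

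$$\mathbb E_0\big[|F_1(v)F_2(z)|(1+|v|+|z|)^j\big]\le C_j\|F_1\|_p\|F_2\|_p . \tag{A2}$$

The projection $\Pi$ acts on $w$ at fixed $v$. Hence

$$\|T^*g\|^2=\|\Pi(r'\cdot g')\|^2+\sum_i\kappa_i\|\Pi g_i''\|^2 .$$

We treat the two blocks separately.

### Retained directions

Since $\|r'\cdot g'\|=\|g'\|$, the first block has norm at most $1$. Suppose its norm is $1$. By compactness, there is then $g'\ne0$ with $\phi=r'\cdot g'(z)\in\mathcal T$.

In the coordinates $(r',z)$ we have $\partial_{w_j}=\sqrt{s_j}(\partial_{z_j}-c_j\partial_{r_j})$, where $c_j=\rho_j/\sqrt{s_j}$. Membership in $\mathcal T$ gives $\partial_{w_i}\partial_{w_j}\phi=0$ for $i\ne j$, and $\partial_{w_j}^3\phi=0$. In the sense of distributions, these equations read

$$r'\cdot\partial_i\partial_jg'-c_i\partial_jg'_i-c_j\partial_ig'_j=0,\qquad r'\cdot\partial_j^3g'-3c_j\partial_j^2g'_j=0 .$$

Thus $\partial_j^2g'_j=0$ and, for $i\neq j$, both $\partial_i\partial_jg'=0$ and $c_i\partial_jg'_i+c_j\partial_ig'_j=0$. Differentiating the last identity in $z_j$ gives $\partial_j^2g'_i=0$. So $g'=Jz+g_0$ is affine, with

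$$c_iJ_{ij}+c_jJ_{ji}=0\qquad(i\ne j).$$

Also, $\phi$ has mean zero in $w$ for every $u$. This forces $g_0=0$ and $c_jJ_{ij}+c_iJ_{ji}=0$ for all $i,j$. The $c_j$ are positive and distinct, so $J=0$, a contradiction. The first block therefore has norm strictly below $1$.

### Discarded directions

Let $h_\alpha$ be the orthonormal Hermite polynomials. Their addition formula is

$$h_\alpha(\rho u+S^{1/2}w)=\sum_{\nu\le\alpha}\Big[\prod_j\binom{\alpha_j}{\nu_j}s_j^{\nu_j}(1-s_j)^{\alpha_j-\nu_j}\Big]^{1/2}h_{\alpha-\nu}(u)\,h_\nu(w).$$

The projection keeps the terms with $\nu=e_j$ or $\nu=2e_j$ for some $j$. The functions $\Pi h_\alpha$ are thus orthogonal, with squared norms $\pi_\alpha$. The second block has squared norm $\kappa_1\max_\alpha\pi_\alpha$, which proves (6).

### The threshold

Each $\pi_\alpha$ is below $1$, and $\pi_\alpha\to0$ as $|\alpha|\to\infty$, locally uniformly in $\tau$. So the maximum is attained and continuous, and (6) holds at $\tau=\lambda_{n+1}$. It fails for small $\tau$, because $\alpha=\lceil1/s_1\rceil e_1$ gives $\pi_\alpha\to3/(2e)$.

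For $\alpha=e_j$ we have $\kappa_1\pi_\alpha=\lambda_{n+1}/\lambda_j<1$. In general,

$$\frac{\pi_\alpha}{\tau}=\sum_j\frac{\psi_{\alpha_j}(s_j)}{\lambda_j}\prod_{i\ne j}(1-s_i)^{\alpha_i},\qquad \psi_m(s)=m(1-s)^{m-1}+\binom m2s(1-s)^{m-2}.$$

Since $\psi_m'\le-\binom m2(1-s)^{m-2}$, this expression is strictly decreasing in $\tau$ when $|\alpha|\ge2$. Hence $\tau_H$ exists and is unique.

If $|\alpha|\le2$, then $\pi_\alpha\le1-(1-s_n)^2$, with equality at $\alpha=2e_n$. If $|\alpha|\ge3$, then $\pi_\alpha\le1-s_1^3$. Under the stated condition the maximum is therefore attained at $2e_n$, and solving for equality in (6) gives (7). ∎

## Appendix B. Derivation of the lower bound

Let $L\to\infty$. All error terms in this appendix are uniform for $\tau$ in compact subsets of $(0,\lambda_{n+1}]$. Set

$$t=\sqrt{2L},\quad \Lambda=\ln L,\quad \kappa=1+\varepsilon,\quad \zeta=e^{-\kappa L/n},\quad \eta=\kappa t(y_1-t)+\tfrac12|u|^2 .$$

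Define the outlier set and the latent window by

$$A=\{v:|u|_\infty\le\Lambda,\ \eta\ge0\},\qquad B=\{z:|z|_\infty\le\zeta(\Lambda+\Lambda^{2/3})\}.$$

On $A$, use the encoder $q=\mathcal N(\zeta u,\zeta^2S)$. On $B$, use the decoder $(a,b)=(z/\zeta,\,te_1)$. Elsewhere keep $q_0$ and $f_0$. Put $V=(2\Lambda)^n(2\pi)^{-n/2}$.

**Outliers.** For $v\in A$ we have $q(B^c)\le2n\,e^{-\Lambda^{4/3}/2}$, which decays faster than any power of $L$. Also

$$D_{\rm KL}(q\|\gamma)=\kappa L-\tfrac n2-\tfrac12\ln\det S+o(1),\qquad \mathbb E_q|S^{-1/2}(u-a)|^2=n+o(1).$$

When $z\in B$, the saving on the coordinate $y_1$ is $\kappa(ty_1-t^2/2)=\kappa L+\eta-|u|^2/2$. Substituting in (2) gives $\Phi=\eta+o(1)(1+\eta)$, uniformly on $A$.

The density of $(u,\eta)$ is

$$\frac{(2\pi)^{-(n+1)/2}}{\kappa t}\exp\left[-L-\frac\eta\kappa-\frac{\varepsilon|u|^2}{2\kappa}-\frac{(\eta-|u|^2/2)^2}{2\kappa^2t^2}\right].$$

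Integrating first in $\eta$, with dominated convergence, we obtain

$$\langle\Phi1_A\rangle\ge(1-o(1))\,\kappa V\,\frac{e^{-L-n\varepsilon\Lambda^2/2}}{\sqrt{4\pi L}} .$$

**Ordinary data.** By (1), $\langle\Phi1_{A^c}\rangle=-\frac12\|g\|^2-\mathbb E_0[\ell1_A]$. On $B$ we have $|g|^2=2\kappa L+O(\Lambda^2)$, and $\gamma(B)\sim Ve^{-\kappa L}$.

Since $\ell\le\frac12|r|^21_B$ and $q_0(B)\le C\gamma(B)$, we also have

$$\mathbb E_0[\ell1_A]\le C\gamma(B)\big\langle(1+|v|^2)1_A\big\rangle=o(\gamma(B)).$$

**Total gain.** Adding the two contributions gives

$$G\ge\kappa Ve^{-L}\left[\frac{(1-o(1))\,e^{-n\varepsilon\Lambda^2/2}}{\sqrt{4\pi L}}-(1+o(1))\,Le^{-\varepsilon L}\right].$$

For any fixed $\varepsilon>0$, this is positive when $L$ is large. So $\Gamma>0$ for all $\tau<\lambda_{n+1}$.

As $\varepsilon\downarrow0$, take $L=L_\chi$ with $\chi>1$. Then $\varepsilon\Lambda^2\to0$, and the bracket equals $(1-1/\chi+o(1))/\sqrt{4\pi L}$. This proves the lower bound in (9). ∎

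## Appendix C. Derivation of the upper bound

We first show that a competitive encoder is close to PCA. We then determine how close it must be.

### Compactness

**Lemma 4.** *Along any sequence of models with $\varepsilon\downarrow0$ and $G\ge0$, we have $\omega\to0$.*

*Proof.* We may take $f=\mathbb E_P[x|z]$. By (4), $D_{\rm KL}(P\|Q)\le N\varepsilon/2$, so $\|P-Q\|_1\to0$.

By (3), $\langle k\rangle\le C$. Outside a set of data of arbitrarily small probability, the encoders therefore lie in a compact family of nondegenerate Gaussians. So the Lebesgue densities of $P$ are tight and uniformly $L^1$-continuous under translations of $z$. The densities of $Q$, and hence those of $P$, are uniformly $L^1$-continuous under translations of $v$.

By the Kolmogorov–Riesz theorem, every subsequence has a further subsequence on which $P$ and $Q$ converge in $L^1$ to the same density. We may also assume that $q(\cdot|v)$ and $Q(\cdot|z)$ converge in $L^1$ for almost every $v$ and $z$, respectively. An $L^1$ limit of Gaussian densities is a nondegenerate Gaussian, and the parameters converge. Thus, almost everywhere,

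$$\gamma(v)\,q_\infty(z|v)=\gamma(z)\,\mathcal N(v;F(z),U),\qquad U=\operatorname{diag}(S,I),$$

for some measurable $F$, with $S$ evaluated at $\tau=\lambda_{n+1}$.

Take logarithms at $N+1$ affinely independent values of $v$. This shows that $F$ and $F\cdot U^{-1}F$ are both polynomials of degree at most two. Hence $F$ is affine.

Because $v\sim\gamma$, we must have $F(z)=(\rho Oz,0)$ with $O$ orthogonal. The covariance $O^\top SO$ of $q_\infty$ is diagonal and the $s_j$ are distinct, so $O$ is a signed permutation. After relabeling the latents, $k\to0$ almost everywhere, and so $\omega\to0$. ∎

### The quantitative estimate

We use the following result [12, Theorem 1.4]. If $\phi$ is a finite convex function with $\int e^\phi d\gamma=1$, then

$$\gamma(\phi\ge s)\le\Pr\big(\mathcal N(0,1)\ge\sqrt{2s}\big)\qquad(s\ge0).$$

The right side is at most $e^{-s}/\sqrt{4\pi s}$. Let $F$ be log-convex with Gaussian mean $m$, and apply this bound to $\ln(F/m)$. Integrating the tail, and also using $\ln^+F\le F$, gives

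$$\int\ln^+F\,d\gamma\le m\,\varphi(m),\qquad \varphi(m)=\min\Big\{1,\big(4\pi\ln^+(1/m)\big)^{-1/2}\Big\}. \tag{C1}$$

**Proposition 5.** *Consider a sequence of models with $\varepsilon\downarrow0$, $G\ge0$ and $0<\omega\to0$. Put $L=\ln(1/\omega)$. Then eventually $G\le CL^2\omega$, and*

$$\liminf\frac{e^{\varepsilon L}}{\sqrt{4\pi}\,L^{3/2}}\ge1 .$$

*Proof.*

**Step 1: truncation.** Let $R^2=2L+2\sqrt L$. Then

$$\big\langle(1+|v|^2)1_{|v|>R}\big\rangle=o(\omega). \tag{C2}$$

Replace $f$ by its Euclidean projection onto the ellipsoid $\{|\Sigma^{-1/2}x|\le R\}$. The reconstruction error does not increase for data inside the ellipsoid, and it is at most $C|v|^2$ outside. So $G$ decreases by at most $o(\omega)$. From now on,

$$G\ge-o(\omega),\qquad |a|^2+|b|^2\le R^2,\qquad |g(z)|\le C(\sqrt L+|z|).$$

**Step 2: data whose encoder is close to PCA.** Define

$$A=\{v:k>1/L\},\qquad B=\{z:|g|>L^{-3}\},\qquad D=\langle k1_{A^c}\rangle .$$

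Then $\gamma(A)\le L\omega$, $\gamma(B)\le L^6\|g\|^2$ and $D\le\omega$. The functions $g1_B$ and $|g|^2/(1+|z|)^2$ both have $L^p$ norm at most $L^C\|g\|^{1+\theta}$.

Use (A1), (A2) and $1-q/q_0\le-\ln(q/q_0)$ for the first three lines below, and (A1) with Cauchy–Schwarz for the fourth:

$$\begin{aligned}
\mathbb E_0[1_A|\ell|]&\le L^C\omega^{(1+\theta)/2}\|g\|,\\
\mathbb E_0\big[1_{A^c}(1-q/q_0)|g|^2\big]&\le L^C\omega^{1/2}\|g\|^{1+\theta},\\
\big|\mathbb E_0[1_{A^c}\,\xi\,r\cdot g1_B]\big|&\le L^C\omega^{1/2}\|g\|^{1+\theta},\\
\big|\mathbb E_0[1_{A^c}(q/q_0-1-\xi)\,r\cdot g]\big|&\le C(\omega/L)^{1/2}\|g\| .
\end{aligned}$$

Each right side is $o(\omega+\|g\|^2)$. By (1),

$$\langle\Phi1_{A^c}\rangle=-\tfrac12\|g\|^2-D-\mathbb E_0[1_A\ell]+\mathbb E_0\big[1_{A^c}(q/q_0-1)\ell\big].$$

After the four estimates, the only remaining cross term is $(T(\xi1_{A^c}),g1_{B^c})$. Here $\|\xi1_{A^c}\|^2=(2+o(1))D$. By Appendix A, $\|T\|\le1-c$ near $\tau=\lambda_{n+1}$. Hence

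$$\langle\Phi1_{A^c}\rangle\le-c\big(D+\|g1_{B^c}\|^2\big)-\tfrac12\|g1_B\|^2+o(\omega+\|g\|^2). \tag{C3}$$

By (3) and (C2), $\langle\Phi1_A\rangle\le CL^2\omega$. This proves $G\le CL^2\omega$. Since $G\ge-o(\omega)$, it also gives

$$\|g\|^2\le CL^2\omega,\qquad \gamma(B)\le CL^8\omega . \tag{C4}$$

**Step 3: the remaining data.** Fix $\delta\in(0,1/3)$. Constants may now depend on $\delta$. Set

$$B_1=\{z:|g|>L^{1/3}\},\qquad W(v)=\int_{B_1}e^{\ell}\,dq_0 .$$

By (A2) and (C4), $P_0(A\times B)\le L^C\omega^{1+\theta}$. So the set of $v\in A$ with $q_0(B)>\omega^{\theta/2}$ has probability at most $L^C\omega^{1+\theta/2}$. By (3) and (C2), this set and $\{|v|>R\}$ contribute at most $o(\omega)$ to $\langle(\Phi+\delta)1_A\rangle$.

For every other $v\in A$, we claim that

$$\Phi(v)\le\ln^+\!\big(e^{3\delta}W(v)\big)-\delta\min(k,1) \tag{C5}$$

once $L$ is large, uniformly in $v$.

If $k>L^2$, then (3) gives $\Phi\le-1$, and (C5) holds. Otherwise $\mathbb E_q|r|\le C(1+|v|+\sqrt k)\le CL$, so

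$$\mathbb E_q[\ell1_{B^c}]\le CL^{-2}.$$

For Gaussian $q$, the affinity $\int\sqrt{qq_0}$ tends to zero as $k\to\infty$. Choose $K\ge1$ such that it is at most $\delta/2$ whenever $k>K$.

*Case $1/L<k\le K$.* In the variable $w$, the encoder lies in a fixed compact Gaussian family. So $q/q_0$ is bounded in $L^{p_1}(q_0)$ for some $p_1>1$, and Hölder's inequality gives $q(B)\le C\omega^c$. Since $\ell\le|r|^2/2$, we get $\mathbb E_q[\ell1_B]\le CL\,q(B)^{1/2}$. Thus $\Phi\le CL^{-2}-k\le-k/2$, which gives (C5).

*Case $K<k\le L^2$.* Put $\beta=q(B)$ and $W_B=\int_Be^\ell dq_0$. Jensen's inequality gives

$$\int_Bq\ln\frac{q_0e^\ell}{q}\le\beta\ln\frac{W_B}{\beta}\le\beta\ln W_B+1-\beta .$$

The inequality $h\ln h\ge2h-2\sqrt h$ gives

$$\int_{B^c}q\ln\frac q{q_0}\ge2(1-\beta)-\delta .$$

Therefore

$$\Phi\le\beta\ln W_B-(1-\beta)+\delta+o(1)\le\max(\ln W_B,-1)+\delta+o(1).$$

By Cauchy–Schwarz,

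$$W_B-W\le q_0(B)^{1/2}\big(\mathbb E_{q_0}e^{2L^{1/3}|r|}\big)^{1/2}\le\omega^{\theta/4}e^{CL^{5/6}}=o(1).$$

So $\Phi\le\max(\ln W,-1)+2\delta$, which again gives (C5).

Now add (C3) and the integral of (C5). Since $\omega=D+\langle\min(k,1)1_A\rangle$, we obtain

$$G\le-c\,\omega-\big(\tfrac12-o(1)\big)\|g1_{B_1}\|^2+\big\langle\ln^+(e^{3\delta}W)\big\rangle . \tag{C6}$$

**Step 4: the sharp constant.** Suppose that along a subsequence

$$e^{\varepsilon L}\le H:=\chi\sqrt{4\pi}\,L^{3/2}$$

for some $\chi<1$. Choose $\delta$ so that $e^{3\delta}\chi<1$. It suffices to show that

$$\big\langle\ln^+(e^{3\delta}W)\big\rangle\le\big(e^{3\delta}\chi+o(1)\big)\tfrac12\|g1_{B_1}\|^2, \tag{C7}$$

because (C6) then gives $G\le-c\,\omega$, contradicting Step 1. We may assume that $\gamma(B_1)>0$.

Put $\nu(z)=|g''(z)|^2/(2L)$. We have $|g''|^2\le(1+\varepsilon)|b|^2$ and $\varepsilon=O(\ln L/L)$. By Step 1,

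$$\nu+\frac{|a|^2}{2L}\le1+O(L^{-1/2}). \tag{C8}$$

Let $\overline W(u)=e^{3\delta}\int W(u,y)\,\gamma(dy)$. Gaussian calculations give

$$\gamma(u)\,q_0(z|u)\,e^{r'\cdot g'-|g'|^2/2}=\gamma(z)\,\mathcal N(u;a(z),S),$$

$$\int e^{r''\cdot g''-|g''|^2/2}\,\gamma(dy)=e^{\sum_i(\kappa_i-1)(g_i'')^2/2}\le H^{\nu}.$$

Consequently,

$$\gamma(u)\overline W(u)\le e^{3\delta}\int_{B_1}H^{\nu(z)}\,\mathcal N(u;a(z),S)\,\gamma(dz). \tag{C9}$$

Together with (C4) and (C8), this yields

$$\ln\big(1/\overline W(u)\big)\ge L-\tfrac12|u|^2-C\ln L . \tag{C10}$$

For fixed $u$, the function $W(u,\cdot)$ is log-convex, because $\ell$ is affine in $y$ and $q_0$ does not depend on $y$. Apply (C1) in $y$ and then use (C9):

$$\big\langle\ln^+(e^{3\delta}W)\big\rangle\le e^{3\delta}\int_{B_1}H^{\nu}\,\overline\varphi\,d\gamma,\qquad \overline\varphi(z)=\int\varphi\big(\overline W(u)\big)\,\mathcal N(u;a(z),S)\,du\le1 .$$

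We bound the integrand uniformly on $B_1$.

If $\nu\le1/3$, then $H^\nu\le C\sqrt L=o(|g|^2)$, since $|g|^2>L^{2/3}$.

If $\nu>1/3$, note that $|u-a|\le L^{1/4}$ except with $\mathcal N(a,S)$-probability $o(1/L)$. On this event, (C8) and (C10) give $\ln(1/\overline W)\ge\nu L-O(L^{3/4})$. So

$$\overline\varphi\le\frac{1+o(1)}{\sqrt{4\pi\nu L}} .$$

For large $H$, the function $H^\nu\nu^{-3/2}$ is increasing on $\nu\ge1/3$. By (C8), it follows that $H^\nu\le(1+o(1))H\nu^{3/2}$. Hence

$$H^\nu\,\overline\varphi\le(\chi+o(1))\,\nu L\le(\chi+o(1))\,\tfrac12|g|^2 .$$

This proves (C7) and the proposition. ∎

### Completion of Theorem 1 and Corollary 3

Take any sequence of models with $\varepsilon\downarrow0$ and $G\ge0$, and fix $\chi<1$. Terms with $\omega=0$ have $G=0$ and satisfy the bounds below trivially.

For the other terms, Lemma 4 and Proposition 5 give $L\to\infty$ and eventually $e^{\varepsilon L}\ge\chi\sqrt{4\pi}L^{3/2}$. The smaller root of the corresponding equation stays bounded, so $L\ge L_\chi$. Thus

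$$\omega\le e^{-L_\chi},\qquad G\le CL_\chi^2e^{-L_\chi}.$$

Since the sequence was arbitrary, these bounds hold uniformly for small $\varepsilon$. This proves (9), and hence Theorem 1. It also gives $\omega\le\Gamma^{1-o(1)}$, because $\ln(1/\Gamma)\sim L_\chi$.

For the remaining claims, put $F(1/\tau)=-\mathcal D_0/(2\tau)-\mathcal R_0$. This function is smooth, and $F'=-\mathcal D_0/2$. Take a model with $G\ge0$ at $\tau$, and evaluate the same model at $\tilde\tau$, where $1/\tilde\tau=1/\tau+h$. Comparing the two ELBOs gives

$$-\tfrac h2\mathcal D\le F(1/\tau+h)-F(1/\tau)+\Gamma(\tilde\tau).$$

Choose $h=\pm\varepsilon^j$ with $j\ge2$. By (5), $\Gamma(\tilde\tau)=O(h^2)$, so $\mathcal D=\mathcal D_0+O(\varepsilon^j)$. Finally,

$$\mathcal R-\mathcal R_0=-G-\frac{\mathcal D-\mathcal D_0}{2\tau}=O(\varepsilon^j).\qquad∎$$
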